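\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intdom}{int\,dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Exact convergence rates of right Bregman proximal gradient\\ with application to Poisson inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

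\begin{document}
\maketitle

\begin{abstract}
Modrzyk, Bretin and Maxim proved an $\bigO(1/k)$ rate for the right Bregman proximal gradient (R-BPG) method on regularized Poisson problems. They conjectured faster rates in some cases, and left the general convex setting open.
We address both questions without changing the algorithm.
For a class of regularizers containing the Tikhonov, $\ell_1$ and isotropic total variation penalties, we prove that the objective gap is $(\kappa+o(1))/k^2$, where $\kappa$ is the value of an explicit quadratic program, and that the iterates converge at the rate $\bigO(1/k)$.
Convergence is linear if and only if strict complementarity holds.
The solution need not be unique or positive.
We also extend the $\bigO(1/k)$ bound to every convex data term that is smooth in the mirror space of the entropy, and obtain convergence of the iterates for arbitrary convex regularizers.
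No such theorem holds for general Legendre potentials: we give a planar example in which R-BPG converges to a point that is not a minimizer.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In emission tomography and photon-limited imaging, an image $x\in\R^n_+$ is observed through Poisson counts $y\in\R^m_+$ with mean $Ax+r$. Here $A\in\R^{m\times n}_+$ describes the instrument and $r\in\R^m_+$ is a known background.
With $s=A^\top\one$, the negative log-likelihood is, up to a constant,
\begin{equation}
f(x)=\langle s,x\rangle-\sum_{j:\,y_j>0}y_j\log(Ax+r)_j .
\label{eq:poisson}
\end{equation}
Given a convex regularizer $g$, the image is estimated by solving
\begin{equation}
\Phi^\star=\min_x\Phi(x),\qquad \Phi=f+g+\iota_{\R^n_+},
\label{eq:problem}
\end{equation}
where $\iota$ denotes an indicator function.

When $g=0$, the usual solver is the Richardson--Lucy or expectation--maximization iteration.
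Its convergence is classical \cite{CT,VSK,Iusem}, and its objective gap is $\bigO(1/k)$; see \cite{Zhao}.
Modrzyk, Bretin and Maxim \cite{MBM} embedded it in a general scheme, the right Bregman proximal gradient (R-BPG) method. With the entropy as potential and a unit step, this scheme reads
\begin{equation}
x^{(k+1)}=\argmin_{u\in\R^n_{++}}\Big\{g(u)+\langle s,u\rangle-\Big\langle x^{(k)}\odot A^\top\frac{y}{Ax^{(k)}+r},\,\log u\Big\rangle\Big\}.
\label{eq:mu}
\end{equation}
Their main theorem \cite[theorem 4.12]{MBM} states that $\Phi(x^{(k)})-\Phi^\star\le\E/k$ for $y>0$ and $r=0$, where $\E$ is an initial Kullback--Leibler energy.
They conjecture from their experiments that this rate can be improved in some cases. They also ask for rates and for convergence of the iterates in the general convex setting.
Their own result on the iterates \cite[appendix B]{MBM} excludes the Tikhonov, $\ell_1$ and total variation (TV) penalties.

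Several works treat neighboring questions.
L\'eger and Aubin-Frankowski \cite{LAF} obtain rates for natural gradient descent when the objective is convex in mirror coordinates, which fails for \eqref{eq:poisson}.
Chu and Li \cite{CL} obtain rates for multiplicative updates on log-homogeneous objectives over the simplex, with no regularizer.
For the usual \emph{left} Bregman proximal gradient method \cite{BBT}, linear rates on Poisson problems are proved in \cite{CDFS} under a restricted strong convexity condition, with a solution interior to the domain of the potential.
Also for left Bregman methods, Azizian, Iutzeler, Malick and Mertikopoulos \cite{AIMM} showed that entropic iterates approach a boundary solution geometrically or like $1/k$, depending on its sharpness. We find the same alternative for \eqref{eq:mu}.

Our main result, theorem \ref{thm:exact}, covers every regularizer used in the experiments of \cite{MBM}. The iterates \eqref{eq:mu} converge to a minimizer $x^\infty$ with $\|x^{(k)}-x^\infty\|=\bigO(1/k)$, and
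\begin{equation*}
\lim_{k\to\infty}k^2\big(\Phi(x^{(k)})-\Phi^\star\big)
=\max_{d:\ \Phi'(x^\infty;d)=0}\Big\{\sum_{i:\,x_i^\infty=0}\Big[A^\top\frac{y}{Ax^\infty+r}\Big]_i d_i-\frac12\langle d,Hd\rangle\Big\}<+\infty,
\end{equation*}
where $H$ is the Hessian of the smooth part of $\Phi$ at $x^\infty$.
The main tool is an energy inequality that holds at \emph{every} feasible comparison point, whereas that of \cite{MBM} is derived from the optimality conditions at a minimizer.
The exact limit is obtained by letting the comparison point move with $k$.
The inequality does not use the form of the Poisson likelihood, so it also extends the theorem of \cite{MBM} to general convex data terms.
Table \ref{tab:summary} lists the results.

\begin{table}[ht]
\caption{Guarantees for R-BPG. The potential is the entropy except in the last row.}
\label{tab:summary}
\centering\small
\renewcommand{\arraystretch}{1.35}
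\begin{tabular}{@{}llll@{}}
\hline
Setting & In \cite{MBM} & This paper & \\
\hline
General convex $f$ and $g$ & descent & $\E/k$ and $o(1/k)$ & theorem \ref{thm:general}\\
Poisson, convex $g$ & $\E/k$ & also, the iterates converge & theorem \ref{thm:general}\\
Poisson, growth of order $p\ge2$ & $\E/k$ & $\bigO(k^{-p/(p-1)})$, sharp & theorem \ref{thm:growth}\\
Poisson, Tikhonov, $\ell_1$ or TV & $\E/k$ & $(\kappa+o(1))/k^2$, with $\kappa$ explicit & theorem \ref{thm:exact}\\
General potential & descent & the limit may be non-optimal & proposition \ref{prop:counter}\\
\hline
\end{tabular}
\end{table}

\subsection{Outline of the paper}
Section \ref{sec:algorithm} recalls the algorithm.
Section \ref{sec:analysis} treats general convex data terms and general potentials.
Section \ref{sec:poisson} proves the faster rates for Poisson problems.
Section \ref{sec:examples} gives examples where these rates are attained, and section \ref{sec:discussion} discusses what remains open.
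Three proofs are placed in appendix \ref{app:proofs}.

\section{Right Bregman proximal gradient algorithm}
\label{sec:algorithm}

The product $\odot$, quotients, logarithms and exponentials of vectors act componentwise, and $\|\cdot\|$ is the Euclidean norm.
We write $D_\varphi(u\parallel x)=\varphi(u)-\varphi(x)-\langle\nabla\varphi(x),u-x\rangle$ and
\[
\KL(u\parallel v)=\sum_i\Big[u_i\log\frac{u_i}{v_i}-u_i+v_i\Big].
\]
A summand with $u_i=0$ equals $v_i$, and every summand is nonnegative.

\subsection{The general scheme}

Let $\varphi$ be a Legendre function that is $\mathcal C^2$ with $\nabla^2\varphi\succ0$ on $U=\intdom\varphi$.
R-BPG follows a natural gradient step by the right proximal map of \cite{BCN}:
\begin{equation}
z^{(k)}=x^{(k)}-\tau[\nabla^2\varphi(x^{(k)})]^{-1}\nabla f(x^{(k)}),\qquad
x^{(k+1)}=\argmin_{u\in U}\big\{\tau g(u)+D_\varphi(z^{(k)}\parallel u)\big\}.
\label{eq:rbpg}
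\end{equation}
In \cite{MBM} the objective is shown to be non-increasing under the following conditions, which are assumptions 4.1--4.3 there.
\begin{itemize}
\item[(H1)] The functions $f,g$ are proper, lower semicontinuous (lsc) and convex, $f$ is differentiable on $U$, $\dom\varphi\subset\dom g$, and $f+g$ is bounded below on $\overline U$.
\item[(H2)] Mirror space relative smoothness: $L\varphi^*-f\circ\nabla\varphi^*$ is convex, and $0<\tau\le1/L$.
\item[(H3)] The natural gradient step maps $U$ into $U$. For $z\in U$, the function $\tau g+D_\varphi(z\parallel\cdot)$ on $U$ has compact sublevel sets and a unique minimizer.
\end{itemize}

\subsection{The entropy potential}

Except in proposition \ref{prop:counter}, we take $\varphi(x)=\sum_is_i(x_i\log x_i-x_i)$ with weights $s\in\R^n_{++}$. Set
\begin{equation*}
\ell(x)=\langle s,x\rangle-\tau f(x),\qquad h(x)=\langle s,x\rangle+\tau g(x),
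\end{equation*}
so that $\tau\Phi=h-\ell$ on $\R^n_+$. For $x\in\R^n_{++}$, set
\begin{equation*}
b(x)=\nabla\ell(x)=s-\tau\nabla f(x),\qquad W(x)=x\odot b(x).
\end{equation*}
Then $s\odot z^{(k)}=W(x^{(k)})$, and \eqref{eq:rbpg} becomes
\begin{equation}
w^{(k)}=W(x^{(k)}),\qquad x^{(k+1)}=\argmin_{u\in\R^n_{++}}\big\{h(u)-\langle w^{(k)},\log u\rangle\big\}.
\label{eq:update}
\end{equation}

Condition (H2) says that $\theta\mapsto L\langle s,e^\theta\rangle-f(e^\theta)$ is convex. Since $\tau L\le1$, the function $\theta\mapsto\ell(e^\theta)$ is convex too. On the other hand, $\ell$ is concave when $f$ is convex. The two tangent inequalities are
\begin{equation}
\ell(x)+\Big\langle W(x),\log\frac vx\Big\rangle\ \le\ \ell(v)\ \le\ \ell(x)+\langle b(x),v-x\rangle,\qquad x,v\in\R^n_{++}.
\label{eq:sandwich}
\end{equation}

\subsection{Application to Poisson inverse problems}
\label{subsec:setting}

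By the \emph{Poisson setting} we mean the following. The matrix $A\ge0$ has no zero row, $y,r\ge0$, $A^\top y>0$, $s=A^\top\one$ and $0<\tau\le1$. With $J=\{j:y_j>0\}$, the function $f$ is given by \eqref{eq:poisson} on the open set $\Omega=\{x:(Ax+r)_J>0\}$, and is $+\infty$ elsewhere. Zero counts and a background are thus allowed.

Each function $\theta\mapsto\log(Ae^\theta+r)_j$ is a log-sum-exp, so (H2) holds with $L=1$, as in \cite[lemma 3.3]{MBM}. The map
\begin{equation}
b(x)=(1-\tau)s+\tau A^\top\frac y{Ax+r},
\label{eq:b}
\end{equation}
in which only the rows in $J$ contribute, is smooth and positive on $\Omega$. For $\tau=1$, the updates \eqref{eq:update} are \eqref{eq:mu}.

\section{Convergence analysis}
\label{sec:analysis}

\subsection{Problem setting and assumptions}

The following assumption is in force whenever the potential is the entropy.

\begin{assumption}[Baseline assumptions]
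\label{ass:base}
\leavevmode
\begin{itemize}
\item The functions $f,g$ are proper, lsc and convex, $f$ is finite and differentiable on $\R^n_{++}$, and $\dom g$ meets $\R^n_{++}$.
\item Condition (H2) holds, $b>0$ on $\R^n_{++}$, and $x^{(0)}\in\R^n_{++}$.
\item The solution set $X^\star$ of \eqref{eq:problem} is nonempty.
\end{itemize}
\end{assumption}

The condition $b>0$ is the first part of (H3). For convergence of the iterates we use a locally uniform version of it:
\begin{equation}
\text{each $b_i$ is bounded away from zero on bounded subsets of $\R^n_{++}$.}
\label{eq:positive}
\end{equation}
By \eqref{eq:b}, this holds in the Poisson setting. It also holds for any $f$ when $\tau<1/L$. Indeed, \eqref{eq:sandwich} for the step $1/L$ gives $\langle x\odot(Ls-\nabla f(x)),\,t-\one-\log t\rangle\ge0$ for all $t\in\R^n_{++}$. Varying one coordinate of $t$ at a time yields $\nabla f\le Ls$, hence $b\ge(1-\tau L)s$.

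Other data terms satisfying (H2) with $L=1$ include $\|\sqrt{Ax+r}-\sqrt y\|^2$ on $\R^n_+$, with $s=A^\top\one$, because $\sqrt{(Ae^\theta+r)_j}$ is the exponential of a convex function of $\theta$.

\begin{lemma}[Well-definedness]
\label{lem:defined}
The updates \eqref{eq:update} define a unique sequence in $\R^n_{++}$. For $k\ge1$,
\begin{equation}
a^{(k)}:=w^{(k-1)}/x^{(k)}\in\partial h(x^{(k)}).
\label{eq:a}
\end{equation}
\end{lemma}
\begin{proof}
Let $x\in\R^n_{++}$, and let $\Theta(u)=h(u)-\langle W(x),\log u\rangle$, extended by $+\infty$ outside $\R^n_{++}$. This function is proper, lsc and strictly convex. By \eqref{eq:sandwich} it is bounded below by $\tau\Phi^\star$ plus a constant.

Suppose that a sublevel set is unbounded. Then $\Theta$ is bounded above on a ray $u+td$, with $d\ge0$ and $d\ne0$. The convex function $t\mapsto h(u+td)$ grows at most logarithmically, so it is non-increasing. This forces $\Theta(u+td)\to-\infty$, a contradiction. Hence $\Theta$ has a unique minimizer, and \eqref{eq:a} is its optimality condition.
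\end{proof}

\subsection{Convergence in the general convex case}

Minimizers may lie on the boundary of the orthant, where $f$ need not be differentiable. The map $W$ nevertheless extends to these points.

\begin{lemma}[Extension to the boundary]
\label{lem:boundary}
Let $u\in\R^n_+\cap\dom f$. Then $W(v)$ has a limit $W(u)\in\R^n_+$ as $v\to u$ within $\R^n_{++}$. Moreover, $W_i(u)=0$ whenever $u_i=0$, and
\begin{equation}
\ell(u)+\sum_{i:\,W_i(u)>0}W_i(u)\log\frac{v_i}{u_i}\le\ell(v),\qquad v\in\R^n_{++}.
\label{eq:lower}
\end{equation}
\end{lemma}
\begin{proof}
See appendix \ref{app:boundary}.
\end{proof}

For $u\in\dom\Phi$, define the energy and the objective gap by
\begin{equation*}
\E_k(u)=\frac1\tau\KL\big(W(u)\parallel w^{(k)}\big),\qquad \delta_k=\Phi(x^{(k)})-\Phi^\star .
\end{equation*}
When $f$ is the Poisson term, $\tau=1$ and $u\in X^\star$, this is the energy of \cite{MBM} with the index shifted by one.
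The next proof adapts the classical argument for cocoercivity \cite[theorem 2.1.5]{Nesterov}: we compare an upper and a lower model at an auxiliary point, and then optimize over that point.

\begin{lemma}[Energy inequality]
\label{lem:energy}
For every $u\in\dom\Phi$ and $k\ge1$,
\begin{equation}
\Phi(x^{(k)})-\Phi(u)+\frac1\tau\KL\big(W(u)\parallel u\odot a^{(k)}\big)\le\E_{k-1}(u)-\E_k(u).
\label{eq:energy}
\end{equation}
\end{lemma}
\begin{proof}
Write $x=x^{(k)}$, $a=a^{(k)}$, $b=b(x)$ and $\omega=W(u)$. By \eqref{eq:lower} and \eqref{eq:sandwich}, every $v\in\R^n_{++}$ satisfies
\[
\ell(u)+\sum_{i:\,\omega_i>0}\omega_i\log\frac{v_i}{u_i}\le\ell(x)+\langle b,v-x\rangle .
\]
Letting $v\to\omega/b$ gives
\[
\ell(u)-\ell(x)\le\langle b,u-x\rangle-\KL(\omega\parallel u\odot b).
\]
By \eqref{eq:a}, $h(x)-h(u)\le\langle a,x-u\rangle$. Adding the two inequalities,
\begin{equation}
\tau\big(\Phi(x)-\Phi(u)\big)\le\langle a-b,x-u\rangle-\KL(\omega\parallel u\odot b).
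\label{eq:intermediate}
\end{equation}
For both $v=x$ and $v=u$, the divergences below are finite and
\[
\KL(\omega\parallel v\odot a)-\KL(\omega\parallel v\odot b)=\langle\omega,\log(b/a)\rangle+\langle a-b,v\rangle .
\]
Subtracting these two identities shows that the right-hand side of \eqref{eq:intermediate} equals
\[
\KL(\omega\parallel x\odot a)-\KL(\omega\parallel x\odot b)-\KL(\omega\parallel u\odot a).
\]
Finally, $x\odot a=w^{(k-1)}$ and $x\odot b=w^{(k)}$.
\end{proof}

Let $S=\{i:u_i>0\text{ for some }u\in X^\star\}$ be the maximal support of the solutions.

\begin{theorem}
\label{thm:general}
Suppose that assumption \ref{ass:base} holds.
\begin{itemize}
\item[(i)] The sequence $(\delta_k)_{k\ge1}$ is non-increasing, and $\sum_{k\ge1}\delta_k\le\E_0(x^\star)$ for every $x^\star\in X^\star$. In particular $\delta_k=o(1/k)$, and
\begin{equation}
\Phi(x^{(k)})-\Phi^\star\le\frac{\KL\big(W(x^\star)\parallel W(x^{(0)})\big)}{\tau k},\qquad k\ge1.
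\label{eq:rate}
\end{equation}
\item[(ii)] If \eqref{eq:positive} holds, in particular if $\tau<1/L$ or in the Poisson setting, then $x^{(k)}$ converges to a minimizer $x^\infty$ whose support is $S$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Taking $u=x^{(k-1)}$ in \eqref{eq:energy} gives $\delta_k\le\delta_{k-1}$ for $k\ge2$. Taking $u=x^\star$ and summing bounds the series. Monotonicity then gives \eqref{eq:rate}, and also $k\delta_{2k}\le\sum_{j>k}\delta_j\to0$.

(ii) By convexity, some $u\in X^\star$ has support $S$. Let $i\in S$, so that $W_i(u)>0$ by \eqref{eq:positive}. Since $\E_k(u)$ is bounded, $w_i^{(k)}$ stays in a compact subset of $(0,+\infty)$. The divergence on the left of \eqref{eq:energy} is summable, so $a_i^{(k)}\to W_i(u)/u_i>0$. Hence $x_i^{(k)}=w_i^{(k-1)}/a_i^{(k)}$ also stays in a compact subset of $(0,+\infty)$.

Suppose that $(x^{(k)})$ is unbounded. Then $x^{(k)}/\|x^{(k)}\|$ has a cluster point $d\ge0$, with $d\ne0$ and $d_S=0$, which is a recession direction of $\{\Phi\le\Phi(x^{(1)})\}$. All nonempty sublevel sets of a proper lsc convex function have the same recession cone \cite[theorem 8.7]{Rock}. Thus $u+d\in X^\star$, which contradicts the definition of $S$.

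The sequence is therefore bounded. By (i) and lower semicontinuity, every cluster point is a minimizer, and its support is $S$. Let $x^\infty$ be one of them. By lemma \ref{lem:boundary}, $\E_k(x^\infty)\to0$ along a subsequence. Since this energy is non-increasing, $w^{(k)}\to W(x^\infty)$. Hence $x_i^{(k)}=w_i^{(k-1)}/a_i^{(k)}$ converges for $i\in S$. The other coordinates vanish at every cluster point, so $x^{(k)}\to x^\infty$.
\end{proof}

For the Poisson term with $y>0$, $r=0$ and $\tau=1$, the bound \eqref{eq:rate} is that of \cite[theorem 4.12]{MBM}, with the same constant.

\subsection{Failure for general potentials}

Theorem \ref{thm:general} cannot be extended to all Legendre potentials, however small a fraction of $1/L$ is used as the step.

\begin{proposition}[Convergence to a non-minimizer]
\label{prop:counter}
Let $f(x)=x_1+2x_2$ and $g=0$ on $\R^2$, and let $L=3$. For every $\tau\in(0,1/L]$ there is a Legendre potential $\varphi$, whose domain is a compact polygon $Q$, such that \textup{(H1)--(H3)} hold, $\min_Qf=-1$, and the iterates \eqref{eq:rbpg} converge to $0$ from a nonempty open set of initial points.
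\end{proposition}
\begin{proof}
See appendix \ref{app:counter}.
\end{proof}

\section{Convergence rates in the Poisson setting}
\label{sec:poisson}

We now work in the setting of section \ref{subsec:setting}, under assumption \ref{ass:base}. Theorem \ref{thm:general} provides the limit $x^\infty$. Estimates are for large $k$, and the constants $c,C>0$ may depend on the problem, on $\tau$ and on $x^{(0)}$.

By strict concavity of the logarithm, $(Ax)_J$ is constant on $X^\star$. Hence $b$ takes a single value $b^\star>0$ on $X^\star$. Set
\begin{equation*}
\mu(v)=\frac1\tau\sum_{i\notin S}b_i^\star v_i,\qquad \rho_k=\dist(x^{(k)},X^\star).
\end{equation*}
The linear form $\mu$ vanishes on $X^\star$, so $|\mu(x)|\le C\dist(x,X^\star)$.
We say that \emph{strict complementarity} holds if
\begin{equation}
\text{some }\nu\in\nabla f(x^\infty)+\partial g(x^\infty)\text{ satisfies }\nu_i=0\text{ for }i\in S\text{ and }\nu_i>0\text{ for }i\notin S.
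\label{eq:sc}
\end{equation}
An equivalent condition is that
\begin{equation}
x^\infty\text{ minimizes }\Phi-\gamma\mu\text{ for some }\gamma>0.
\label{eq:sc2}
\end{equation}
Indeed, the subdifferential sum rule applies because $\dom g$ meets $\R^n_{++}$. It shows that $x^\infty$ minimizes $\Phi-\gamma\mu$ exactly when some $\nu\in\nabla f(x^\infty)+\partial g(x^\infty)$ has $\nu_S=0$ and $\nu_i\ge\gamma b_i^\star/\tau$ for $i\notin S$. In particular, \eqref{eq:sc} holds whenever some solution is positive.

\subsection{Rates under a growth condition}

Near the solution set, the energy is linear in the coordinates outside $S$ and quadratic in the others.

\begin{lemma}[Local form of the energy]
\label{lem:local}
Uniformly for $u\in X^\star$ near $x^\infty$,
\[
\E_k(u)=\mu(x^{(k)})+\bigO(\|x^{(k)}-u\|^2).
\]
\end{lemma}
\begin{proof}
The maps $b$ and $W$ are smooth near $x^\infty$. For $i\in S$ we have $W_i(x^\infty)>0$, so the $i$th summand of the divergence is $\bigO(\|x^{(k)}-u\|^2)$. For $i\notin S$ the summand is $x_i^{(k)}b_i(x^{(k)})$, and both $x_i^{(k)}$ and $b_i(x^{(k)})-b_i^\star$ are $\bigO(\|x^{(k)}-u\|)$.
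\end{proof}

\begin{theorem}
\label{thm:growth}
Suppose that $\Phi(x)-\Phi^\star\ge c\dist(x,X^\star)^p$ near $x^\infty$, for some $p\ge2$.
\begin{itemize}
\item[(i)] We have $\delta_k=\bigO(k^{-p/(p-1)})$.
\item[(ii)] If $p=2$, then $\delta_k=\bigO(q^k)$ for some $q\in(0,1)$ if and only if strict complementarity holds.
\end{itemize}
\end{theorem}
\begin{proof}
Let $e_k=\inf_{u\in X^\star}\E_k(u)$. We apply lemma \ref{lem:energy}, and then lemma \ref{lem:local} at the projection of $x^{(k)}$ onto $X^\star$:
\begin{equation}
e_k+\delta_k\le e_{k-1},\qquad e_k\le\mu(x^{(k)})+C\rho_k^2 .
\label{eq:ek}
\end{equation}

(i) We have $e_k\le C\rho_k\le C\delta_k^{1/p}$. Thus $e_k\to0$ and $e_k(1+ce_k^{p-1})\le e_{k-1}$. If some $e_k$ vanishes, all later gaps vanish. Otherwise,
\[
e_k^{1-p}-e_{k-1}^{1-p}\ge e_k^{1-p}\big[1-(1+ce_k^{p-1})^{1-p}\big]\longrightarrow c(p-1),
\]
so $e_k=\bigO(k^{-1/(p-1)})$. The claim follows from $k\delta_{2k}\le\sum_{j>k}\delta_j\le e_k$.

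(ii) Under \eqref{eq:sc2} we have $\mu(x^{(k)})\le\delta_k/\gamma$, so $e_k\le C\delta_k$. By \eqref{eq:ek}, both $e_k$ and $\delta_k$ then decay geometrically.

Conversely, let $\delta_k=\bigO(q^k)$. For $i\notin S$ we have $w_i^{(k)}\le C\rho_k=\bigO(q^{k/2})$. Fix $u\in\dom\Phi$. Keeping only these coordinates in $\E_k(u)$, and summing \eqref{eq:energy}, we find a constant $C_u$ such that
\[
\frac{k\log(1/q)}{2\tau}\sum_{i\notin S}b_i(u)u_i-C_u\ \le\ \E_k(u)\ \le\ \E_0(u)+k\big(\Phi(u)-\Phi^\star\big).
\]
Divide by $k$ and let $k\to\infty$. For $u$ near $x^\infty$ we have $b(u)\ge b^\star/2$, hence $\Phi(u)-\Phi^\star\ge\frac14\log(1/q)\,\mu(u)$. A local minimizer of a convex function is global, so \eqref{eq:sc2} holds.
\end{proof}

In particular, every strongly convex regularizer gives the rate $\bigO(1/k^2)$.

\subsection{The exact rate for the usual regularizers}

\begin{assumption}[Structured regularizer]
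\label{ass:structure}
For some matrices $B_0,\dots,B_N$,
\[
g(x)=\psi(B_0x)+P(x)+\sum_{l=1}^N\|B_lx\|,
\]
where $\psi$ is finite and $\mathcal C^3$ with $\nabla^2\psi\succ0$ everywhere, and $P$ is a proper polyhedral convex function. Any of the terms may be absent.
\end{assumption}

The first term covers the Tikhonov penalty and smoothed TV. The second covers $\ell_1$ penalties, anisotropic TV and linear constraints. The third covers isotropic TV and group sparsity.

Let $I=\{l\ge1:B_lx^\infty=0\}$. We introduce the Hessian of the smooth part, the directional derivative, and the critical cone:
\begin{equation*}
H=\nabla^2\Big(f+\psi\circ B_0+\sum_{l\ge1,\ l\notin I}\|B_l\cdot\|\Big)(x^\infty),\qquad
\Lambda(v)=\Phi'(x^\infty;v),\qquad \K=\{v:\Lambda(v)=0\}.
\end{equation*}
Here $H\succeq0$, and $\Lambda$ is positively homogeneous with values in $[0,+\infty]$. We write $\|v\|_H^2=\langle v,Hv\rangle$.
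The next lemma concerns only the objective. Error bounds such as (a) are known for group-sparse models \cite{Tseng,ZS}.

\begin{lemma}[Local geometry]
\label{lem:geometry}
Under assumption \ref{ass:structure}:
\begin{itemize}
\item[(a)] $X^\star$ is a polyhedron, and $\Phi(x)-\Phi^\star\ge c\dist(x,X^\star)^2$ near $x^\infty$.
\item[(b)] $\Phi(x^\infty+v)-\Phi^\star=\Lambda(v)+\frac12\|v\|_H^2+\bigO(\|v\|^3)$ for small $v$, where the two sides are infinite together.
\item[(c)] $\K$ is a polyhedral cone, and $\dist(v,\K)^2\le C\|v\|\Lambda(v)$ for all $v$. If $I=\emptyset$, then also $\dist(v,\K)\le C\Lambda(v)$.
\end{itemize}
\end{lemma}
\begin{proof}
See appendix \ref{app:geometry}.
\end{proof}

Theorem \ref{thm:growth} now gives $\delta_k=\bigO(1/k^2)$ and $\rho_k=\bigO(1/k)$. When the solution is not unique, we must also control the motion of the iterates along $X^\star$.

\begin{lemma}[Distance to the limit]
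\label{lem:limit}
Under assumption \ref{ass:structure}, $\|x^{(k)}-x^\infty\|\le C\rho_k$.
\end{lemma}
\begin{proof}
Let $x^\infty+v$ be the projection of $x^{(k)}$ onto $X^\star$. The vector $v$ is supported in $S$ and tends to zero with $k$. It suffices to prove $\|v\|\le C\rho_k$ when $v\ne0$.

Near $x^\infty$, the polyhedron $X^\star$ coincides with a cone with apex $x^\infty$. Hence $u=x^\infty+\varepsilon v/\|v\|$ lies in $X^\star$, for some $\varepsilon>0$ independent of $k$. Put $w^\infty=b^\star\odot x^\infty$. The sequence $j\mapsto\E_j(u)$ is non-increasing, so $\KL(W(u)\parallel w^\infty)\le\KL(W(u)\parallel w^{(k)})$. Since $W(u)=b^\star\odot u$, this rearranges to
\[
\frac{\varepsilon}{\|v\|}\sum_{i\in S}b_i^\star v_i\log\frac{w_i^{(k)}}{w_i^\infty}\le\KL(w^\infty\parallel w^{(k)}).
\]
By lemma \ref{lem:local}, the right-hand side is $\bigO(\rho_k+\|v\|^2)$. Also $w^{(k)}=b^\star\odot(x^\infty+v)+\bigO(\rho_k)$, so the logarithm equals $v_i/x_i^\infty+\bigO(\rho_k+\|v\|^2)$. It follows that $c\|v\|\le C(\rho_k+\|v\|^2)$. For large $k$ the last term can be absorbed on the left.
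\end{proof}

\begin{lemma}[The asymptotic constant]
\label{lem:kappa}
Under assumption \ref{ass:structure}, the value
\begin{equation}
\kappa=\max_{d\in\K}\Big\{\mu(d)-\frac12\|d\|_H^2\Big\}\ge0
\label{eq:kappa}
\end{equation}
is finite and attained, and every maximizer satisfies $\mu(d)=\|d\|_H^2=2\kappa$. Moreover, with $\sigma_k=k\sqrt{\delta_k}$,
\begin{equation}
k\mu(x^{(k)})\le2\sqrt\kappa\,\sigma_k+\bigO(k^{-1/2}).
\label{eq:mass}
\end{equation}
\end{lemma}
\begin{proof}
For $d\in\K$ and small $t>0$, parts (a) and (b) of lemma \ref{lem:geometry} give
\[
t\mu(d)\le C\dist(x^\infty+td,X^\star)\le C\big(t^2\|d\|_H^2+\bigO(t^3\|d\|^3)\big)^{1/2}.
\]
Thus $\mu\le C\|\cdot\|_H$ on $\K$, and the supremum in \eqref{eq:kappa} is finite. A quadratic function bounded above on a nonempty polyhedron attains its supremum \cite{FW}. Optimizing along rays gives the identities at a maximizer, as well as
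\begin{equation}
\mu(v)\le\sqrt{2\kappa}\,\|v\|_H,\qquad v\in\K.
\label{eq:cone}
\end{equation}

Now let $v=k(x^{(k)}-x^\infty)$, which is bounded by lemma \ref{lem:limit}. By lemma \ref{lem:geometry}(b),
\[
\sigma_k^2=k\Lambda(v)+\tfrac12\|v\|_H^2+\bigO(1/k).
\]
Since $\sigma_k$ is bounded, $\Lambda(v)=\bigO(1/k)$ and $\|v\|_H\le\sqrt2\,\sigma_k+\bigO(k^{-1/2})$. By lemma \ref{lem:geometry}(c), $v$ is within $\bigO(k^{-1/2})$ of $\K$. Applying \eqref{eq:cone} to its projection, and using $\mu(v)=k\mu(x^{(k)})$, gives \eqref{eq:mass}.
\end{proof}

We can now prove the main result. The idea is to compare $x^{(k)}$ with $x^\infty+d/k$, where $d$ solves \eqref{eq:kappa}.

\begin{theorem}
\label{thm:exact}
In the Poisson setting, suppose that assumptions \ref{ass:base} and \ref{ass:structure} hold. Then $x^{(k)}$ converges to a minimizer $x^\infty$, and
\begin{equation}
\lim_{k\to\infty}k^2\big(\Phi(x^{(k)})-\Phi^\star\big)=\kappa,\qquad \|x^{(k)}-x^\infty\|=\bigO(1/k),
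\label{eq:main}
\end{equation}
with $\kappa$ given by \eqref{eq:kappa}. The values and the iterates converge linearly if and only if strict complementarity holds. If $I=\emptyset$, in particular if $N=0$, this is equivalent to $\kappa=0$.
\end{theorem}
\begin{proof}
By lemmas \ref{lem:geometry}(a) and \ref{lem:limit}, $\|x^{(k)}-x^\infty\|\le C\sqrt{\delta_k}$. Theorem \ref{thm:growth} then gives the bound on the iterates and the criterion for linear convergence.

\emph{A moving comparison point.}
Let $d$ be a maximizer in \eqref{eq:kappa}. For large real $t$, put $u_t=x^\infty+d/t$. By lemmas \ref{lem:geometry}(b) and \ref{lem:kappa},
\[
\Phi(u_t)-\Phi^\star=\kappa/t^2+\bigO(t^{-3}).
\]
In particular $u_t\in\dom\Phi$, so $d_i\ge0$ for $i\notin S$. Define $V_k=k\,\E_k(u_k)\ge0$. We apply \eqref{eq:energy} with $u=u_{k-1}$ and multiply by $k-1$. Since $\delta_k=\bigO(k^{-2})$, this yields
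\begin{equation}
(k-1)\E_k(u_{k-1})\le V_{k-1}+\frac{\kappa-\sigma_k^2}k+\bigO(k^{-2}).
\label{eq:V1}
\end{equation}

\emph{The cost of moving it.}
Write $\omega(t)=W(u_t)$ and $w=w^{(k)}$. For $t\in[k-1,k]$,
\begin{equation}
\tau\frac{\mathrm d}{\mathrm dt}\big[t\,\E_k(u_t)\big]=\sum_{i=1}^n\Big[(t\omega_i)'\log\frac{\omega_i}{w_i}+w_i-\omega_i\Big],
\label{eq:derivative}
\end{equation}
where the logarithmic term is absent if $\omega_i\equiv0$. Since $\omega$ is a smooth function of $1/t$ near $1/t=0$, we have $(t\omega)'=W(x^\infty)+\bigO(k^{-2})$.

For $i\in S$, both $\omega_i$ and $w_i$ are within $\bigO(1/k)$ of $W_i(x^\infty)>0$. Hence $W_i(x^\infty)\log(\omega_i/w_i)=\omega_i-w_i+\bigO(k^{-2})$, and the $i$th summand is $\bigO(k^{-2})$.

For $i\notin S$, we have $(t\omega_i)'=\bigO(k^{-2})$ and
\[
w_i-\omega_i=b_i^\star\big(x_i^{(k)}-d_i/k\big)+\bigO(k^{-2}).
\]
If $d_i=0$, there is no logarithmic term. If $d_i>0$, then $c/k\le\omega_i\le C/k$ and $w_i\le C/k$, so $\log(\omega_i/w_i)\ge-C$. In the other direction, the $i$th summand of $V_k$ gives
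\[
k\,\omega_i(k)\Big(\log\frac{\omega_i(k)}{w_i}-1\Big)\le\tau V_k .
\]
Therefore $|\log(\omega_i/w_i)|\le C(1+V_k)$ on $[k-1,k]$.

Integrating \eqref{eq:derivative} over $[k-1,k]$ and using $\mu(d)=2\kappa$, we obtain
\begin{equation}
V_k-(k-1)\E_k(u_{k-1})\le\mu(x^{(k)})-\frac{2\kappa}k+\frac{C(1+V_k)}{k^2}.
\label{eq:V2}
\end{equation}

\emph{Summation.}
Adding \eqref{eq:V1} and \eqref{eq:V2}, and inserting \eqref{eq:mass}, produces a square:
\[
\Big(1-\frac C{k^2}\Big)V_k+\frac{(\sigma_k-\sqrt\kappa)^2}k\le V_{k-1}+\frac C{k^{3/2}}.
\]
The series $\sum k^{-2}$ and $\sum k^{-3/2}$ converge, so $V_k$ is bounded. Summing the same inequality then gives
\begin{equation}
\sum_k\frac{(\sigma_k-\sqrt\kappa)^2}k<+\infty .
\label{eq:series}
\end{equation}

Fix $\varepsilon>0$. The sum of $1/j$ over each of the intervals $[k/(1+\varepsilon),k]$ and $[k,(1+\varepsilon)k]$ tends to $\log(1+\varepsilon)$. By \eqref{eq:series}, for large $k$ each interval contains an index $j$ with $|\sigma_j-\sqrt\kappa|\le\varepsilon$. As $\sigma_j/j=\sqrt{\delta_j}$ is non-increasing,
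\[
\frac{\sqrt\kappa-\varepsilon}{1+\varepsilon}\le\sigma_k\le(1+\varepsilon)(\sqrt\kappa+\varepsilon).
\]
Hence $\sigma_k\to\sqrt\kappa$, which proves \eqref{eq:main}.

\emph{The case $I=\emptyset$.}
Linear convergence implies $\kappa=0$ by \eqref{eq:main}. Conversely, if $\kappa=0$, then $\mu\le0$ on $\K$ by \eqref{eq:cone}. Lemma \ref{lem:geometry}(c) and convexity give, for all $v$,
\[
\mu(v)\le C\dist(v,\K)\le C\Lambda(v)\le C\big(\Phi(x^\infty+v)-\Phi^\star\big).
\]
This is \eqref{eq:sc2}.
\end{proof}

\section{Examples}
\label{sec:examples}

In all the examples $n=2$, $r=0$ and $\tau=1$. The unique minimizer is $x^\star=(1,0)$, and the hypotheses of \cite[theorem 4.12]{MBM} hold.

\subsection{Total variation and Tikhonov regularization}

Let $A=\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, $g(x)=\lambda|x_1-x_2|$ and $y=(1-\lambda,1+2\lambda)$, with $0<\lambda<1$. Then $\nabla(f+g)(x^\star)=0$, so $\K=\{d:d_2\ge0\}$. We have $\mu(d)=y_1d_2$ and $\|d\|_H^2=y_1(d_1+d_2)^2+y_2d_1^2$. From every positive initial point, theorem \ref{thm:exact} gives
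\[
k^2\delta_k\longrightarrow\frac{(1-\lambda)(2+\lambda)}{2(1+2\lambda)}>0 .
\]
With the same $A$, $g(x)=\frac\lambda2\|x\|^2$ and $y=(1,1+\lambda)$, the limit is $(1+\lambda)/(2(1+\lambda)^2-1)$. The order $1/k^2$ is thus attained even by strongly convex objectives.

\subsection{Sharpness of the exponents}

Let $A=(1,1)$, $y=1$ and $g(x)=|x_2|^p/p$, with $p\ge2$. The objective has growth of order $p$ at $x^\star$. By \eqref{eq:a}, the ratio $t_k=x_2^{(k)}/x_1^{(k)}$ satisfies
\[
t_{k-1}=t_k\big(1+(x_2^{(k)})^{p-1}\big).
\]
Since $x^{(k)}\to(1,0)$, we get $t_k^{1-p}-t_{k-1}^{1-p}\to p-1$. Therefore
\[
\delta_k\ge\frac{(x_2^{(k)})^p}p\sim\frac1p\big((p-1)k\big)^{-p/(p-1)} .
\]
The exponent in theorem \ref{thm:growth} is optimal for every $p$. Taking $p$ large shows that no rate $\bigO(k^{-1-\varepsilon})$ holds for all convex regularizers.

\subsection{Sharpness of the uniform bound}
\label{subsec:uniform}

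Fix an integer $K\ge1$ and $\varepsilon\in(0,1)$. Let $A=(1,\varepsilon)$, $y=1$, $g(x)=(1-\varepsilon)|x_2|$ and $x^{(0)}=(\varepsilon^{K+1},1)$. The update is $x\mapsto(x_1,\varepsilon x_2)/(x_1+\varepsilon x_2)$, so
\[
\delta_K=\log\frac{1+\varepsilon}{2\varepsilon},\qquad \E_0(x^\star)=\log(1+\varepsilon^{-K}).
\]
As $\varepsilon\to0$, we have $K\delta_K/\E_0(x^\star)\to1$. The factor $1/k$ in \eqref{eq:rate} therefore cannot be reduced, for any $k$, uniformly over problems and initial points.

\section{Conclusion and discussions}
\label{sec:discussion}

With the usual imaging regularizers, the regularized multiplicative updates have an objective gap $(\kappa+o(1))/k^2$, and they converge linearly exactly under strict complementarity. This confirms the conjecture of \cite{MBM}. Their question about the general convex setting has a positive answer for the entropy, and a negative one for arbitrary potentials.

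The faster rates are asymptotic, and their constants depend on the instance. Section \ref{subsec:uniform} shows that such a dependence cannot be avoided. We have not determined the exact order when $\kappa=0$ and strict complementarity fails. This case requires $I\ne\emptyset$, as for isotropic TV on an image with flat regions, and the gap is then $o(1/k^2)$ without being geometric. As in \cite{MBM}, the analysis assumes exact proximal steps. It would also be useful to know which other potentials admit an analogue of lemma \ref{lem:energy}.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Proof of lemma \ref{lem:boundary}}
\label{app:boundary}

Taking $v=2x$ in \eqref{eq:sandwich} gives $\|W(x)\|_1\log2\le\ell(2x)-\ell(x)$. The concave function $\ell$ is bounded above on bounded sets. Hence $W$ is bounded on any bounded subset of $\R^n_{++}$ on which $\ell$ is bounded below.

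Let $u^t=u+t\one$. Convexity and lower semicontinuity of $f$ give $\ell(u^t)\to\ell(u)$ as $t\downarrow0$. Thus $W(u^t)$ has a cluster point $\omega\ge0$. If $u_i=0$, concavity and $b>0$ give
\[
0\le W_i(u^t)=t\,b_i(u^t)\le t\langle b(u^t),\one\rangle\le\ell(u^t)-\ell(u)\longrightarrow0,
\]
so $\omega_i=0$. Now fix $v\in\R^n_{++}$ and apply the left inequality of \eqref{eq:sandwich} at $x=u^t$. For $t<\min_iv_i$, the terms with $u_i=0$ are nonnegative and may be dropped. Passing to the limit gives \eqref{eq:lower} with $\omega$ in place of $W(u)$.

It remains to show that $W(v^j)\to\omega$ for every sequence $v^j\to u$ in $\R^n_{++}$. The inequality just proved gives $\liminf\ell(v^j)\ge\ell(u)$. By upper semicontinuity $\ell(v^j)\to\ell(u)$, so $W(v^j)$ is bounded. Let $\omega'$ be a cluster point. For $\beta\in\R^n_{++}$,
\[
\ell(u)+\sum_{i:\,\omega_i>0}\omega_i\log\frac{\beta_iv_i^j}{u_i}\le\ell(\beta\odot v^j)\le\ell(v^j)+\langle W(v^j),\beta-\one\rangle .
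\]
In the limit, $\langle\omega,\log\beta\rangle\le\langle\omega',\beta-\one\rangle$. Equality holds at $\beta=\one$, so the gradients of the two sides agree there. This gives $\omega'=\omega$. \qed

\subsection{Proof of lemma \ref{lem:geometry}}
\label{app:geometry}

Hoffman's bound \cite{Hoffman} states that the distance to the solution set of a feasible finite system of linear inequalities is at most a constant times the largest violation. We use two consequences:
\begin{itemize}
\item If the $Z_j$ are finitely many polyhedra, the $M_j$ are matrices, and $Z=\{x:M_jx\in Z_j\text{ for all }j\}$ is nonempty, then $\dist(x,Z)\le C\sum_j\dist(M_jx,Z_j)$.
\item If $R\ge0$ is a polyhedral convex function with a zero, then $\dist(x,\{R=0\})\le CR(x)$.
\end{itemize}

Let $P_+=P+\iota_{\R^n_+}$. The other terms of $\Phi$ are finite and continuous near $x^\infty$. The sum rule therefore provides $\zeta\in\partial P_+(x^\infty)$ and vectors $\xi_l$ such that
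\[
\nabla(f+\psi\circ B_0)(x^\infty)+\zeta+\sum_{l=1}^NB_l^\top\xi_l=0,\qquad\|\xi_l\|\le1,\qquad\langle\xi_l,B_lx^\infty\rangle=\|B_lx^\infty\|.
\]
Put $R(x)=P_+(x)-P_+(x^\infty)-\langle\zeta,x-x^\infty\rangle$ and $\chi_l(z)=\|z\|-\langle\xi_l,z\rangle$. Then
\begin{equation}
\Phi(x)-\Phi^\star=D_f(x\parallel x^\infty)+D_\psi(B_0x\parallel B_0x^\infty)+R(x)+\sum_{l=1}^N\chi_l(B_lx),
\label{eq:decomposition}
\end{equation}
and every term is nonnegative. The zero set $Z_l$ of $\chi_l$ is $\{0\}$ if $\|\xi_l\|<1$, and the ray $\R_+\xi_l$ otherwise. In both cases
\begin{equation}
\dist(z,Z_l)^2\le C\|z\|\chi_l(z).
\label{eq:ray}
\end{equation}
In the first case this follows from $\chi_l(z)\ge(1-\|\xi_l\|)\|z\|$. In the second it follows from $\big\|z-\|z\|\xi_l\big\|^2=2\|z\|\chi_l(z)$.

(a) Let $A_J$ consist of the rows of $A$ indexed by $J$. By \eqref{eq:decomposition},
\[
X^\star=\{x:\ A_Jx=A_Jx^\infty,\ B_0x=B_0x^\infty,\ R(x)=0,\ B_lx\in Z_l\text{ for }1\le l\le N\},
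\]
which is a polyhedron. Near $x^\infty$, the terms of \eqref{eq:decomposition} are bounded below by positive multiples of
\[
\|A_J(x-x^\infty)\|^2,\qquad\|B_0(x-x^\infty)\|^2,\qquad\dist(x,\{R=0\})^2,\qquad\dist(B_lx,Z_l)^2,
\]
respectively. Hoffman's bound gives the quadratic growth.

(b) Since $R$ is polyhedral, $R_0(v)=R'(x^\infty;v)$ is polyhedral and equals $R(x^\infty+v)$ for small $v$. For $l\in I$, we have $\chi_l(B_l(x^\infty+v))=\chi_l(B_lv)$. The sum of the remaining terms of \eqref{eq:decomposition} is $\mathcal C^3$ near $x^\infty$, where it has value zero, gradient zero and Hessian $H$. Taylor's formula gives (b), with
\[
\Lambda(v)=R_0(v)+\sum_{l\in I}\chi_l(B_lv).
\]

(c) This formula shows that $\K=\{v:R_0(v)=0,\ B_lv\in Z_l\text{ for }l\in I\}$, a polyhedral cone. The distance from $v$ to $\{R_0=0\}$ is at most $CR_0(v)$, which settles the case $I=\emptyset$. This distance is also at most $\|v\|$, so its square is at most $C\|v\|R_0(v)$. The general case follows from this, \eqref{eq:ray} and Hoffman's bound. \qed

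\subsection{Proof of proposition \ref{prop:counter}}
\label{app:counter}

Since $0<1-2\tau<(1-\tau)^2$, we can choose an integer $M\ge2$ such that
\begin{equation}
(1-2\tau)^{M-1}(1-\tau)^{-2M-1}<1 .
\label{eq:M}
\end{equation}
For $\tau=1/3$, one may take $M=6$. Let $Q$ be the convex hull of
\[
q_0=(0,0),\qquad q_1=(1,0),\qquad q_2=(0,1),\qquad q_3=(-2M-1,M).
\]
At these points $f$ takes the values $0,1,2,-1$, so $\min_Qf=-1$. Define $\varphi$ as the conjugate of
\[
\varphi^*(\eta)=\log\sum_{i=0}^3e^{\langle q_i,\eta\rangle}.
\]
With $p_i=e^{\langle q_i,\eta\rangle-\varphi^*(\eta)}$, we have
\[
x:=\nabla\varphi^*(\eta)=\sum_ip_iq_i,\qquad\nabla^2\varphi^*(\eta)=\sum_ip_i(q_i-x)(q_i-x)^\top\succ0 .
\]
Thus $\varphi^*$ and $\varphi$ are Legendre \cite[theorem 26.5]{Rock}. The domain of $\varphi$ is $Q$, and $\varphi$ is smooth with positive definite Hessian on the interior $U$ of $Q$.

\emph{The assumptions.}
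Condition (H1) is clear. Since $f(q_i)-f(x)<3$ for $x\in U$, one more differentiation gives (H2):
\[
\nabla^2(f\circ\nabla\varphi^*)(\eta)=\sum_ip_i\big(f(q_i)-f(x)\big)(q_i-x)(q_i-x)^\top\preceq3\nabla^2\varphi^*(\eta).
\]
The natural gradient step sends $x$ to
\begin{equation}
x^+=\sum_ip_i\big[1-\tau(f(q_i)-f(x))\big]q_i .
\label{eq:plus}
\end{equation}
The coefficients are positive and sum to one, so $x^+\in U$. For $z\in U$, the function
\[
\eta\mapsto D_\varphi(z\parallel\nabla\varphi^*(\eta))=\varphi(z)+\varphi^*(\eta)-\langle z,\eta\rangle\ \ge\ \varphi(z)+\max_i\langle q_i-z,\eta\rangle
\]
is continuous and coercive. Hence $D_\varphi(z\parallel\cdot)$ has compact sublevel sets in $U$. Its unique minimizer is $z$. This proves (H3), and shows that R-BPG is the iteration $x\mapsto x^+$.

\emph{An invariant region.}
We have $x_1=p_1-(2M+1)p_3$ and $x_2=p_2+Mp_3$. Equation \eqref{eq:plus} therefore reads
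\begin{equation}
x_1^+=\big(1-\tau+\tau f(x)\big)x_1-2\tau(2M+1)p_3,\qquad
x_2^+=\big(1-2\tau+\tau f(x)\big)x_2+3\tau Mp_3 .
\label{eq:coordinates}
\end{equation}
Let $\Gamma(x)=x_2^{M-1}x_1^{-2M-1}$. For $0<\varepsilon<1/2$, consider the nonempty open set
\[
U_\varepsilon=\{x:\ 0<x_2<x_1<\varepsilon,\ \Gamma(x)<\varepsilon\}\subset U .
\]
On this set $p_1\ge x_1>0$ and $p_2\le x_2$, so
\[
p_3=p_0^{M+2}\,p_1^{-2M-1}\,p_2^M\le\Gamma(x)\,x_2\le\varepsilon x_2\le\varepsilon x_1 .
\]
Also $0<f(x)<3\varepsilon$. By \eqref{eq:coordinates}, with constants depending only on $\tau$ and $M$,
\[
\frac{x_1^+}{x_1}=1-\tau+\bigO(\varepsilon),\qquad
\frac{x_2^+}{x_2}=1-2\tau+\bigO(\varepsilon),\qquad
\frac{\Gamma(x^+)}{\Gamma(x)}=\frac{(1-2\tau)^{M-1}}{(1-\tau)^{2M+1}}+\bigO(\varepsilon).
\]
For small $\varepsilon$, these estimates and \eqref{eq:M} give $0<x_2^+/x_2<x_1^+/x_1<1-\tau/2$ and $\Gamma(x^+)<\Gamma(x)$. Thus $U_\varepsilon$ is invariant, and every orbit starting in it converges to $0$, where $f=0>-1$. \qed

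\end{document}
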